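# On Margin-dependent Bounds for Offline Inventory Control with Censored Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the sample complexity of learning a $T$-period inventory policy from censored sales under a margin condition. Fast rates are well understood for a single period, whereas the finite-sample theory for many periods gives the worst-case rate $1/\epsilon^2$. We assume that the logged stock covers the stock of one optimal policy, with tail ratio $C^*$. With a linear margin of slope $\gamma$, we show that $\widetilde O(C^*T/(\gamma\epsilon))$ episodes suffice for total excess cost $\epsilon$. For discrete demand with gap $\gamma$, an exactly optimal policy is found from $\widetilde O(C^*T/\gamma^2)$ episodes. We give the rate for every margin exponent, attain all rates with one polynomial-time algorithm, and prove lower bounds that match up to logarithms when the unit holding costs are bounded away from zero.

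## 1 Introduction

Inventory control is a basic sequential decision problem. A seller chooses how much stock to hold, pays for leftovers and for unmet demand, and carries the leftovers forward. Demand distributions are usually learned from past sales. These records are censored, since they do not show demand beyond the stock that was available.

For one period, the newsvendor problem, the excess cost from $N$ samples is of order $N^{-1/2}$ in the worst case. It is of order $1/N$ when the demand density is bounded below near the optimum, and it decays exponentially for discrete demand with a gap (Besbes and Muharremoglu, 2013; Chen and Ma, 2024; Lyu et al., 2024). For $T$ periods with different distributions, the worst-case complexity with uncensored data is $T^2/\epsilon^2$ episodes (Xie et al., 2024; Qin et al., 2026).

To our knowledge, the optimal fast rates for many periods are unknown, even without censoring. The obstacle is carried stock. An item may, with small probability, remain unsold for most of the horizon. This makes its cost noisy, and a sensible logging policy rarely holds enough stock in those later periods to show what happens to it. This paper finds the optimal rates in the presence of both effects.

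### 1.1 Main Contributions

Table 1 summarizes the results. The margin has exponent $\beta$ and scale $\gamma$.

1. For $\beta\ge1$, the excess cost per period has the newsvendor rate with $N/C^*$ samples. The horizon enters this rate only through logarithms, and there is no burn-in.
2. For $\beta<1$, the multi-period problem is strictly harder than the newsvendor. With a gap ($\beta=0$), the total excess cost decays only as $C^*T/(\gamma N)$ until $N\approx C^*T/\gamma^2$, where exact recovery begins.
3. Our algorithm orders an item only if the data certify that doing so is optimal. It estimates holding costs by a *sorted replay* of the records, which pools evidence across periods. It does not know $C^*$, $\beta$ or $\gamma$.
4. We prove matching lower bounds. We also show that planning with a separate pessimistic demand distribution for each period can need $\Omega(T^2)$ episodes where $\widetilde O(T)$ suffice.

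| Condition | Episodes necessary and sufficient |
|---|---|
| No margin | $C^*T^2/\epsilon^2$ |
| $\beta\ge1$ | $C^*(T/\epsilon)^{2\beta/(\beta+1)}\gamma^{-2/(\beta+1)}$ |
| $\beta\le1$, $\epsilon\ge\gamma$ | $C^*T/(\gamma\epsilon)$ |
| $\beta\le1$, $\epsilon\le\gamma$ | $C^*T\epsilon^{-2\beta/(\beta+1)}\gamma^{-2/(\beta+1)}$ |
| Discrete demand, exact recovery | $C^*T/\gamma^2$ |

**Table 1.** Sample complexity up to logarithms, for a fixed lower bound $\kappa$ on the holding costs. The margin rows concern $\epsilon\lesssim\gamma T$. The first row is included for comparison; its dependence on $T$ and $\epsilon$ is known.

## 2 Related Work

**Multi-period inventory learning.** Levi et al. (2007) learn base-stock levels by estimating derivatives of the cost-to-go. Xie et al. (2024) obtain per-period error $O(N^{-1/2})$ independently of the horizon. Qin et al. (2026) prove a lower bound on the number of scalar samples that is cubic in the horizon. They treat censoring through caps that contain the optimal levels and the carried stock. For censored data, Ban (2020) gives asymptotic confidence intervals, Han et al. (2026) develop a biased sample-average approach, and Chen et al. (2026) study partial identification.

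**Fast rates in offline reinforcement learning.** Hu et al. (2021) prove margin-dependent rates under uniform coverage. For tabular MDPs with $S$ states and horizon $H$, Wang et al. (2022) obtain $\widetilde O(H^4SC^*/(\epsilon\,\mathrm{gap}))$ under the single-policy coverage of Rashidinejad et al. (2021). They threshold the errors of a pessimistic estimate at the gap, in the spirit of Simchowitz and Jamieson (2019). Theorem 6.1 uses this principle. Their exact recovery bound requires a minimum visitation probability, which ours does not.

**Tools.** Following a single item through time is due to Axsäter (1990) and Muharremoglu and Tsitsiklis (2008). Fonteneau et al. (2013) build artificial trajectories from logged transitions. Guo et al. (2019) analyze a pessimistic estimate by comparing it with a deterministic, more pessimistic object, as we do in Appendix B.4.

## 3 Preliminaries

**Notations.** We write $x_+=\max\{x,0\}$ and $\mathbb I\{\cdot\}$ for an indicator. The letter $c$ and the symbol $\lesssim$ refer to absolute constants.

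### 3.1 Inventory Control

The initial stock is $x_1=0$. In period $t\in[T]$ the seller raises the stock to $y_t\in[x_t,1]$, and a demand $D_t\in[0,1]$ arrives. Demands are independent, with unknown and possibly different distributions. The seller pays
$$h_t(y_t-D_t)_++b_t(D_t-y_t)_+$$
and keeps $x_{t+1}=(y_t-D_t)_+$. The costs $h_t\in[\kappa,1]$ and $b_t\in[0,1]$ are known, with $\kappa>0$.

**Value functions.** Let $Q_t(y)$ be the optimal expected cost from period $t$ on after choosing $y_t=y$, and let $V_t(x)=\min_{y\in[x,1]}Q_t(y)$. The standard backward induction shows that $Q_t$ is convex. Its right derivative on $[0,1)$ satisfies $g_{T+1}=0$ and
$$g_t(y)=\mathbb E\,\varphi_t(y-D_t),\qquad \varphi_t(z)=\begin{cases}-b_t,&z<0,\\ h_t+g_{t+1}(z)_+,&z\ge0.\end{cases}\tag{1}$$
Both $\varphi_t$ and $g_t$ are nondecreasing and at least $-1$.

**Policies.** Let $s_t=\inf\{y:g_t(y)\ge0\}$, with $s_t=1$ if the set is empty. The base-stock policy $y_t=\max\{x_t,s_t\}$ is optimal, and we denote its stock by $y_t^*$. By telescoping, the excess cost of any policy is
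$$\mathrm{Sub}(\pi)=\sum_{t=1}^T\mathbb E_\pi[Q_t(y_t)-V_t(x_t)].\tag{2}$$

### 3.2 Offline Learning

The learner receives $N$ independent episodes of an unknown logging policy, which may be randomized and history-dependent. The record for period $t$ consists of the stock $Y_t$ and the sales $\min\{Y_t,D_t\}$. The demand $D_t$ is independent of $Y_t$ and of the earlier part of the episode.

**Assumption 3.1 (Optimal stock coverage).** For some $C^*\ge1$ and all $t,x$,
$$\mathbb P(y_t^*>x)\le C^*\,\mathbb P(Y_t>x).$$

Only tails are compared. In particular, logs of the optimal policy have $C^*=1$, even though they may rarely contain large stocks.

**Assumption 3.2 (Margin).** For some $\beta\ge0$, $\gamma>0$, all $t$ and all $0\le y<s_t$,
$$|g_t(y)|\ge\gamma(s_t-y)^\beta.$$

The function $\varphi_t$ jumps by at least $\kappa$ at zero, so $|g_t(y)|\ge\kappa\,\mathbb P(y<D_t<s_t)$. Hence a density of at least $f$ on $((s_t-\zeta)_+,s_t)$, with $\zeta\le1$, gives $\beta=1$ and $\gamma=\kappa f\zeta$.

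An instance is *$M$-discrete* if demands and logged stocks are multiples of $1/M$. Then each $g_t$ is a step function, so the assumption holds with $\beta=0$ and some *gap* $\gamma>0$.

### 3.3 Certified Ordering

Fix an integer $M$ and $\delta\in(0,1)$, and put
$$\iota=120\ln(2MNT/\delta),\qquad R=\lceil8\iota/\kappa\rceil.$$
Round down to $d_t=\lfloor MD_t\rfloor$ and $a_t=\lfloor MY_t\rfloor$. A record reveals $a_t$ and $z_t=\min\{a_t,d_t\}$.

A *pair* $(t,j)$ consists of a period and a level $j\in\{0,\dots,M-1\}$. The *unit* started at $(t,j)$ follows $X_t=j$, $X_{u+1}=X_u-d_u$, and is unsold while $X_u\ge0$. Define
$$(P_uf)(x)=\mathbb E\big[b_u\mathbb I\{d_u>x\}+f(x-d_u)\mathbb I\{d_u\le x\}\big].$$
The cost $K$ of ordering the unit now and the cost $W$ of waiting are
$$K_t(j)=\mathbb E\sum_{u=t}^Th_u\mathbb I\{X_{u+1}\ge0\},\qquad W_t=P_tB_{t+1},\qquad B_t=\min\{K_t,W_t\},$$
with $B_{T+1}=0$. Both $W$ and $B$ lie in $[0,1]$. Let $G=K-W$. Since $K-B=G_+$, the function $G$ satisfies recursion (1) with $d_t$ in place of $D_t$.

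Let $n_u(x)$ count the records with $a_u>x$. These records show whether $d_u>x$, and show $d_u$ if it is not. Averaging over them gives estimates $\widehat P_uf(x)$ of $P_uf(x)$ and $\widehat p_u(x)$ of $p_u(x)=\mathbb P(d_u>x)$.

**Algorithm 1: Sorted replay $(t,j,m,\ell)$.**

1. Start $m\le N$ active units at level $j$.
2. For $u=t,\dots,T$, sort the active units by decreasing level and the period-$u$ records by decreasing stock, breaking ties by index. Match them rank by rank. A unit at level $x$ with record $(a,z)$ is treated as follows.
   - If $z>x$, it is *sold* and becomes inactive.
   - If $z\le x$ and $z<a$, it pays $h_u$ and moves to $x-z$.
   - If $z=a\le x$, it is *lost* and becomes inactive.
3. Let $\lambda$ be the number of lost units. Let $\widehat K$ be the total paid in the first $\ell$ periods, divided by $m$. With $w=\ell(\lambda+2\iota)/m$, return the interval
$$I_m=\{v\in[0,T]:|v-\widehat K|\le\sqrt{vw}+w\}.$$

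**Algorithm 2: Certified ordering.**

1. Label each pair $(u,x)$ with $n_u(x)\ge\iota/\kappa$ as *slow* if $\widehat p_u(x)\le\kappa/4$, and as *fast* otherwise.
2. Let $\ell_t(j)$ be the least $\ell$ such that $(u,\lfloor j/2\rfloor)$ is fast for $R$ periods $u\in[t,t+\ell)$. If there is none, let $\ell_t(j)=T+1-t$.
3. Let $[\underline K_t(j),\overline K_t(j)]$ be the intersection over $m\in[N]$ of the outputs of Algorithm 1 on $(t,j,m,\ell_t(j))$. Use $[0,T]$ if it is empty.
4. Starting from $\underline B_{T+1}=0$, compute
$$\underline W_u(x)=\Big(\widehat P_u\underline B_{u+1}(x)-\sqrt{\iota/n_u(x)}\Big)_+,$$
with value $0$ if $n_u(x)=0$. Set $\underline B_u=\underline W_u$ at slow pairs and $\underline B_u=\min\{\underline K_u,\underline W_u\}$ at all other pairs.
5. Call $(t,j)$ *certified* if $\overline K_t(j)<\underline W_t(j)$. Output the base-stock policy $\widehat\pi$ with $\widehat s_t=(j+1)/M$ for the largest certified $j$, and $\widehat s_t=0$ if there is none.

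The running time is polynomial in $M$, $N$ and $T$.

## 4 Exact Recovery for Discrete Demand

**Theorem 4.1.** Consider an $M$-discrete instance with gap $\gamma$ that satisfies Assumption 3.1. If
$$N\ge c\kappa^{-3}\iota^5\,\frac{C^*T}{\gamma^2},$$
then the output of Algorithm 2 is optimal with probability at least $1-\delta$.

The optimal policy need not be unique. Only the one with the smallest base-stock levels has to be covered.

## 5 Margin-dependent Upper Bounds

For $0<\epsilon\le\gamma T$, define
$$N_*=C^*T\,k_*^{\frac{\beta-1}{\beta+1}}\,\epsilon^{-\frac{2\beta}{\beta+1}}\,\gamma^{-\frac2{\beta+1}},\qquad k_*=\begin{cases}T,&\beta\ge1,\\ \max\{1,\epsilon/\gamma\},&\beta<1.\end{cases}$$
This formula gives the three middle rows of Table 1.

**Theorem 5.1.** Let Assumptions 3.1 and 3.2 hold, and let $M\ge2T(T+1)/\epsilon$. If $N\ge c\kappa^{-3}\iota^5N_*$, then $\mathrm{Sub}(\widehat\pi)\le\epsilon$ with probability at least $1-\delta$. Without Assumption 3.2, the same holds with $C^*T^2/\epsilon^2$ in place of $N_*$.

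## 6 Main Proof Techniques

### 6.1 Thresholding the Marginal Costs

Both upper bounds follow from a statement that assumes no margin. It says that the algorithm pays only at levels whose marginal cost is below a threshold, and that the squared thresholds have a sum linear in $T$.

**Theorem 6.1.** Under Assumption 3.1, there are deterministic $r_1,\dots,r_T\ge0$ with
$$\sum_tr_t^2\lesssim\kappa^{-3}\iota^5\,C^*T/N\tag{3}$$
such that, with probability at least $1-\delta$,
$$\mathrm{Sub}(\widehat\pi)\le\sum_{t=1}^T\int_0^{s_t}|g_t(y)|\,\mathbb I\{|g_t(y)|\le r_t\}\,dy+\frac{T(T+1)}M.$$
The last term is absent for $M$-discrete instances.

### 6.2 Accuracy of the Certificates

For the unit started at $(t,j)$, let $S_u^{t,j}(x)=\mathbb P(X_u\ge x)$. Its *effective sample size* is
$$\nu_t(j)=\min\frac{N\,\mathbb P(a_u>x)}{S_u^{t,j}(x)},$$
where the minimum is over $u\in[t,T]$ and $x\ge0$ with a positive denominator. Call $(t,j)$ a *target* if $G_t(j)<0$ and $\nu_t(j)\ge N/C^*$.

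**Lemma 6.2.** There are deterministic $r_t$ satisfying (3) such that, with probability at least $1-\delta$, every certified pair has $G_t(j)<0$ and every uncertified target has $|G_t(j)|\le r_t$.

The proof, in Appendix B, rests on three observations.

- Replay loses a unit only through a demand large enough to sell most of the other units. This can happen only logarithmically often.
- A unit worth ordering has a short expected life. The errors in its future ordering costs therefore add up with only a logarithmic loss.
- A unit is unlikely to outlive $R$ further periods with a comparable optimal level. The time windows that determine the errors therefore have total length $\widetilde O(T)$.

## 7 Margin-dependent Lower Bounds

The lower bounds use $h_t=b_t=1$. They allow randomized learners and history-dependent output policies.

**Theorem 7.1.** Let $C^*\ge1$, let $1\le k\le T/4$ be an integer, and let $e\in(0,1/8]$ and $w\in(0,1/4]$. If
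$$N\le\frac{C^*T}{352\,ke^2},$$
then for every learner there is an instance on which $\mathrm{Sub}\ge kew/16$ with probability at least $1/8$. The instance satisfies Assumption 3.1. It satisfies Assumption 3.2 whenever $\gamma\le1/2$ and $\gamma w^\beta\le e$.

**Corollary 7.2.** Let $T\ge4$, $\gamma\le1/8$ and $\epsilon\le\gamma T/1024$. A learner that fails with probability less than $1/8$ needs:

- $\Omega(N_*)$ episodes under Assumptions 3.1 and 3.2;
- $\Omega(C^*T^2/\epsilon^2)$ episodes under Assumption 3.1 alone;
- $\Omega(C^*T/\gamma^2)$ episodes for exact recovery on $4$-discrete instances with gap $\gamma$.

For $C^*=1$ the hard instances are uncensored. The proofs are in Appendix C.

## 8 Conclusion

We found the optimal dependence on the horizon, the accuracy, the coverage and the margin for offline inventory control, up to logarithms. We do not claim that the factor $\kappa^{-3}$ or the power of the logarithm is sharp. Determining the right dependence on the cost ratio, and allowing lead times or fixed ordering costs, remain open.

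## Appendix A. From Certificates to Upper Bounds

### A.1 Rounding

**Lemma A.1.** We have $g_t(y)\le G_t(\lfloor My\rfloor)$, with equality for $M$-discrete instances. If $My\ge j+T-t+1$, then $G_t(j)\le g_t(y)$.

*Proof.* Use backward induction in (1) and the monotonicity of $\varphi_t$. The first claim follows from $\lfloor M(y-D_t)\rfloor\le\lfloor My\rfloor-d_t$, which is an equality in the discrete case. The second follows from $M(y-D_t)\ge(j-d_t)+T-t$. ∎

### A.2 Proof of Theorem 6.1

Work on the event of Lemma 6.2. Fix $t$ and let $j=M\widehat s_t$. If $j>0$, then $G_t(j-1)<0$, so $g_t<0$ on $[0,\widehat s_t)$ by Lemma A.1. Thus $\widehat s_t\le s_t$ for every $t$, and (2) gives
$$\mathrm{Sub}(\widehat\pi)\le\sum_t\int_{\widehat s_t}^{s_t}|g_t(y)|\,dy.$$

Suppose that $\widehat s_t+(T+1)/M\le y<s_t$. Lemma A.1 gives $G_t(j)\le g_t(y)<0$. The optimal stock satisfies
$$y_u^*\ge s_t-D_t-\dots-D_{u-1}.$$
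Consequently $X_u\ge x$ implies $My_u^*>x+1$, and
$$S_u^{t,j}(x)\le C^*\,\mathbb P(MY_u>x+1)\le C^*\,\mathbb P(a_u>x).$$
So $(t,j)$ is a target. It is uncertified, and hence $|g_t(y)|\le|G_t(j)|\le r_t$. The remaining values of $y$ contribute at most $(T+1)/M$ per period.

In the discrete case the argument applies to every $y\in[\widehat s_t,s_t)$. Indeed, $g_t(y)=G_t(\lfloor My\rfloor)\ge G_t(j)$, the event $X_u\ge x$ implies $My_u^*>x$, and $MY_u=a_u$. ∎

### A.3 Proofs of Theorems 4.1 and 5.1

Let $\rho^2=\sum_tr_t^2$, and let $\Lambda$ be the sum of integrals in Theorem 6.1. If $\beta=0$ and $\rho<\gamma$, then $\Lambda=0$. This proves Theorem 4.1.

For Theorem 5.1 it suffices to show $\Lambda\le\epsilon/2$. Without a margin, this follows from $\Lambda\le\sum_tr_t\le\sqrt T\rho$.

With a margin, the sample size gives $\rho^2\le C^*T/(4N_*)$. For $\beta>0$, the set $\{y<s_t:|g_t(y)|\le r_t\}$ has length at most $(r_t/\gamma)^{1/\beta}$. Therefore
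$$\Lambda\le\gamma^{-1/\beta}\sum_tr_t^{1+1/\beta}\le\gamma^{-1/\beta}\rho^{1+1/\beta}\cdot\begin{cases}T^{(\beta-1)/(2\beta)},&\beta\ge1,\\1,&0<\beta<1.\end{cases}$$
This is at most $\epsilon/2$ if $\beta\ge1$, or if $0<\beta<1$ and $\epsilon\le\gamma$.

If $\beta=0$ and $\epsilon\le\gamma$, then $\rho\le\gamma/2$ and $\Lambda=0$. If $\beta<1$ and $\epsilon>\gamma$, the margin condition also holds with exponent $1$, so $\Lambda\le\rho^2/\gamma\le\epsilon/4$. ∎

## Appendix B. Analysis of Certified Ordering

When the starting pair $(t,j)$ is clear, write $S_u=S_u^{t,j}$ and $A_u=S_u(0)$. Put $\nu=N/C^*$.

### B.1 Basic Facts and Definitions

**Lemma B.1.**

(a) If $p_u(x)\le\kappa/2$, then $G_u(x)\ge0$, and so $B_u(x)=W_u(x)$.

(b) If $G_t(j)<0$, then $K_t(j)\le1$ and $\sum_{u\ge t}A_u\le2/\kappa$.

(c) If $p_u(\lfloor j/2\rfloor)\ge\kappa/8$ for $R$ periods $u\in[t,v)$, then $A_v\le1/(NT)$.

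(d) For $u\ge t$, we have $N\,\mathbb P(a_u>x)\ge\nu_u(x)\ge\nu_t(j)S_u(x)$.

(e) For any event $E\subseteq\{X_u\ge0\}$, we have $\mathbb E[S_u(X_u)^{-1/2}\,\mathbb I_E]\le2\sqrt{\mathbb P(E)}$.

*Proof.* (a) Recursion (1) gives $G_u(x)\ge\kappa(1-p_u(x))-p_u(x)\ge0$.

(b) We have $\kappa\sum_{u>t}A_u\le K_t(j)<W_t(j)\le1$ and $A_t=1$.

(c) Two demands above $\lfloor j/2\rfloor$ sell the unit. A Chernoff bound gives $\mathbb P(\mathrm{Bin}(R,\kappa/8)\le1)\le\exp(-\iota/8)\le1/(NT)$.

(d) The first inequality uses $S_u^{u,x}(x)=1$. The second uses $S_v^{t,j}(x')\ge S_u^{t,j}(x)S_v^{u,x}(x')$, which holds by independence of the demands.

(e) Since $\mathbb P(S_u(X_u)\le q)\le q$, the expectation is at most $\int_0^\infty\min\{\mathbb P(E),z^{-2}\}\,dz$. ∎

All the objects defined next are deterministic.

**Windows.** The target levels of a period form an initial segment, because $G_t$ is nondecreasing and $\nu_t$ is nonincreasing. For a period that has a target, let $J_t$ be its largest target level. Group these periods into classes by the value of $\lfloor\log_2(J_t+1)\rfloor$. If $t$ and $u$ lie in one class, then
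$$(u,\lfloor x/2\rfloor)\text{ is a target for every }x\le J_t.\tag{4}$$
List a class as $t_1<t_2<\cdots$, padding the list with $T+1$. For $t=t_i$, set
$$t'=t_{i+R},\qquad L_t=t_{i+2R}-t.$$
A period belongs to at most $2R$ of the intervals $[t_i,t_{i+2R})$ of a class. There are at most $\iota$ classes, so
$$\sum_tL_t\le2RT\iota\lesssim T\iota^2/\kappa.\tag{5}$$

**Exceptional paths.** Fix $(t,j,m)$. Let $u_0$ be the first period $u\ge t$ with $mA_u<2\iota$, or $T+1$ if there is none. For $t\le u<u_0$, let
$$\theta_u=\max\{x\ge0:mS_u(x)\ge\iota\}.$$
Call a path of the unit *exceptional* if $X_u>\theta_u$ and $d_u>\theta_u$ for some $u<u_0$, or if $u_0\le T$ and $X_{u_0}\ge0$.

**Lemma B.2.** A path is exceptional with probability at most $\iota^2/m$.

*Proof.* For $u<u_0$ we have $\mathbb P(X_u>\theta_u)<\iota/m\le A_u/2$. A demand above $\theta_u$ sells any unit at a level at most $\theta_u$. Hence
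$$A_{u+1}\le A_u\big(1-p_u(\theta_u)/2\big).$$
If $u_0>t$, then $A_{u_0-1}\ge1/m$, and so $\sum_{u<u_0}p_u(\theta_u)\le1+2\ln m$. The probability in question is thus at most $(\iota/m)(1+2\ln m)+2\iota/m\le\iota^2/m$. ∎

**Comparison functions.** Fix a target $(t,j)$. For $t\le u<t'$ and $0\le x\le j$, set
$$\alpha_u(x)=\min\Big\{1,\,3\sqrt{\tfrac{\iota}{\kappa\nu S_u(x)}}\Big\},\qquad \omega_u(x)=\min\Big\{1,\,45\iota\sqrt{\tfrac{L_t}{\nu S_u(x)}}\Big\}\,\mathbb I\{p_u(x)\ge\kappa/8\},$$
with $1/0=\infty$. Starting from $B^-_{t'}=0$, define
$$W_u^-=(P_uB_{u+1}^--\alpha_u)_+,\qquad B_u^-=(\min\{K_u,W_u^-\}-\omega_u)_+.$$
By induction, $0\le W^-\le W$ and $0\le B^-\le B$.

### B.2 Proof Preparation

For each replay we define $m$ *ideal units*. An ideal unit uses the true demand of its matched record while its replay counterpart is active, including the period in which the counterpart is lost. Afterwards it uses fresh independent demands.

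The matching in period $u$ is injective, and it depends only on earlier periods and on the stocks of period $u$. Given these, the $N$ demands of period $u$ are i.i.d. with their original law. The ideal units are therefore independent copies of the unit started at $(t,j)$. The replay dynamics do not depend on $\ell$.

Let $K^\ell$ be the expected holding cost of the unit in its first $\ell$ periods. Let $\widetilde K^\ell$ be the average of this cost over the ideal units.

**Lemma B.3.** With probability at least $1-\delta$, the following hold for all indices.

1. If $N\,\mathbb P(a_u>x)\ge\iota$, then $n_u(x)\ge N\,\mathbb P(a_u>x)/2$.
2. Slow pairs have $p_u(x)\le\kappa/2$, and fast pairs have $p_u(x)\ge\kappa/8$.
3. If $n_u(x)>0$, then $|\widehat P_uf(x)-P_uf(x)|\le\sqrt{\iota/n_u(x)}$ for $f=B_{u+1}$ and for the function $f=B^-_{u+1}$ of each target.
4. $|\widetilde K^\ell-K^\ell|\le\sqrt{K^\ell\ell\iota/m}+\ell\iota/m$.
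5. If $mS_u(x)\ge\iota$, then at most $2mS_u(x)$ ideal units have $X_u\ge x$.
6. At most $2\iota^2$ ideal units are exceptional.

*Proof.* Items 1, 2, 5 and 6 are Chernoff bounds, with Lemma B.2 used for item 6. Item 3 is Hoeffding's inequality. For items 2 and 3 we condition on the period-$u$ stocks. Item 4 is Bernstein's inequality for variables in $[0,\ell]$ with variance at most $\ell K^\ell$. There are at most $7NM^2T^2$ statements, and each fails with probability at most $2\exp(-\iota/24)$. ∎

We work on this event from now on.

### B.3 The Cost of Ordering

**Lemma B.4.** For every pair, $\underline K_t(j)\le K_t(j)\le\overline K_t(j)$ and
$$\min\{1,\overline K_t(j)\}-\min\{1,\underline K_t(j)\}\le45\iota\sqrt{\ell_t(j)/\nu_t(j)}.$$

*Proof.* Let $\ell=\ell_t(j)$. Item 2 and Lemma B.1(c) give $0\le K_t(j)-K^\ell\le1/N$. Only lost units pay a different cost from their ideal counterparts, so $|\widehat K-\widetilde K^\ell|\le\ell\lambda/m$. Together with item 4, this shows that $K_t(j)\in I_m$ for every $m$.

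The width bound is trivial if $\nu_t(j)<4$. Otherwise take $m=\lfloor\nu_t(j)/4\rfloor$, which lies in $[\nu_t(j)/8,N]$.

Consider an active unit at level $x$ in a period $u<u_0$, and let $x'=\min\{x,\theta_u\}$. Then $mS_u(x')\ge\iota$ and $N\,\mathbb P(a_u>x')\ge4mS_u(x')$. By items 5 and 1, the rank of the unit is at most
$$2mS_u(x')\le n_u(x').$$
Its record therefore has stock $a>x'$. The unit is lost only if $a\le x$ and $d_u\ge a$, which forces $x>\theta_u$ and $d_u>\theta_u$. A unit lost at time $u_0$ or later is unsold at time $u_0$. Every lost unit is thus exceptional, and item 6 gives $\lambda\le2\iota^2$. It follows that $w\le24\ell\iota^2/\nu_t(j)$.

Let $v\le v+\Delta$ be two points of $I_m$ with $v\le1$. Then
$$\Delta\le\sqrt{vw}+\sqrt{(v+\Delta)w}+2w\le2\sqrt w+\Delta/2+5w/2.$$
The difference in the lemma is therefore at most $\min\{1,4\sqrt w+5w\}\le9\sqrt w$, and $9\sqrt{24}<45$. ∎

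### B.4 The Cost of Waiting

**Lemma B.5.** We have $\underline W\le W$. If $\nu\ge2\iota/\kappa$, then every target $(t,j)$ satisfies $\ell_t(j)\le L_t$ and
$$W_t(j)-\underline W_t(j)\lesssim\kappa^{-1}\iota^{3/2}\sqrt{L_t/\nu}.$$

*Proof.* **Validity.** If $\underline B_{u+1}\le B_{u+1}$, then item 3 and the monotonicity of $\widehat P_u$ give $\underline W_u\le W_u$. At slow pairs $B_u=W_u$, by item 2 and Lemma B.1(a). At other pairs we use $\underline K_u\le K_u$. In both cases $\underline B_u\le B_u$, which completes the induction.

**Window lengths.** Now let $\nu\ge2\iota/\kappa$. By item 1 every target is labelled, and by item 2 and Lemma B.1(a) it is fast. Fix a target $(t,j)$ with $t=t_i$. We claim that
$$\ell_u(x)\le L_t\qquad\text{for }t\le u<t',\ x\le j.\tag{6}$$
This is immediate if $t_{i+2R}=T+1$. Otherwise, by (4), the periods $t_{i+R},\dots,t_{i+2R-1}$ supply the $R$ fast pairs in the definition of $\ell_u(x)$.

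**Comparison.** We show by backward induction from $t'$ that $\underline W_u\ge W_u^-$ and $\underline B_u\ge B_u^-$ at levels $x\le j$.

If $\alpha_u(x)=1$, both right-hand sides vanish. Otherwise $\nu S_u(x)>9\iota/\kappa$. Lemma B.1(d) and item 1 then give $n_u(x)\ge\nu S_u(x)/2$. So the pair is labelled, and $2\sqrt{\iota/n_u(x)}\le\alpha_u(x)$. The induction hypothesis and item 3 yield $\underline W_u(x)\ge W_u^-(x)$.

If the pair is slow, this already implies $\underline B_u(x)\ge B_u^-(x)$. If it is fast, then $p_u(x)\ge\kappa/8$. In that case Lemma B.4, Lemma B.1(d) and (6) give
$$\underline K_u(x)\ge\min\{1,K_u(x)\}-\omega_u(x).$$
Since $W_u^-\le1$, we again obtain $\underline B_u(x)\ge B_u^-(x)$.

**Summation.** The definitions imply $B_u-B_u^-\le\omega_u+W_u-W_u^-$ and
$$(W_u-W_u^-)(x)\le\alpha_u(x)+\mathbb E\big[(B_{u+1}-B_{u+1}^-)(x-d_u)\,\mathbb I\{d_u\le x\}\big].$$
Unroll these inequalities up to time $t'$. The terminal term is zero if $t'=T+1$. Otherwise it is at most $A_{t'}\le1/N$, by (4) and Lemma B.1(a) and (c). Hence
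$$W_t(j)-\underline W_t(j)\le\frac1N+\sum_{u=t}^{t'-1}\mathbb E\big[(\alpha_u+\omega_u)(X_u)\,\mathbb I\{X_u\ge0\}\big].$$

By Lemma B.1(e), Cauchy–Schwarz and Lemma B.1(b), the $\alpha$ terms contribute at most
$$6\sqrt{\frac{\iota}{\kappa\nu}}\sum_{u=t}^{t'-1}\sqrt{A_u}\le6\sqrt{\frac\iota{\kappa\nu}}\sqrt{\frac{2L_t}\kappa}.$$

For the $\omega$ terms, let $q_u=A_u-A_{u+1}$ be the probability that the unit is sold in period $u$. Then
$$\mathbb P\big(X_u\ge0,\ p_u(X_u)\ge\kappa/8\big)\le8q_u/\kappa.$$
By Lemma B.1(e), these terms contribute at most $90\iota\sqrt{8L_t/(\kappa\nu)}\,\sum_u\sqrt{q_u}$. Finally,
$$\Big(\sum_{u=t}^T\sqrt{q_u}\Big)^2\le\sum_{u=t}^T\frac1{u-t+1}\cdot\sum_{u=t}^T(u-t+1)q_u\le\iota\sum_{u=t}^TA_u\le\frac{2\iota}\kappa.$$
Adding the three contributions proves the lemma. ∎

### B.5 Proof of Lemma 6.2

A certified pair has $K\le\overline K<\underline W\le W$, so $G<0$.

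If $\nu<2\iota/\kappa$, take $r_t=1$ for all $t$, which satisfies (3). Otherwise consider an uncertified target. It has $K\le1$ and $\min\{1,\overline K\}\ge\underline W$. By Lemmas B.4 and B.5,
$$|G|=W-K\le(W-\underline W)+(\min\{1,\overline K\}-K)\le c\kappa^{-1}\iota^{3/2}\sqrt{L_t/\nu}.$$
Let $r_t$ be the right-hand side, and let $r_t=0$ in periods with no target. Then (5) gives (3). ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Construction

Let $L=\lfloor T/k\rfloor-2$, so that $L\ge\max\{2,T/(4k)\}$. Form $k$ consecutive blocks of $L+2$ periods, and give any remaining periods demand $1$. Each block has a sign $\sigma\in\{-1,+1\}$. Put $q=(1/4+\sigma e)/L$, so that $1/(8L)\le q\le3/16$. The demands of the block are as follows.

- In its first period, demand is $1/4$, $1/2$ or $1/2+w$, with probabilities $q$, $3/8-q$ and $5/8$.
- In its second period, demand is $1/4$.
- In the next $L-1$ periods, demand is $0$.
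- In its last period, demand is $1$.

With probability $1/C^*$ the logging policy stocks $1$ throughout the episode. Otherwise it stocks $0$ throughout. Assumption 3.1 holds.

We compute the marginal costs from (1). In periods with demand $1$ we have $g=-1$. In periods with demand $0$ we have $g>0$. In the second period of a block, $g=-1$ below $1/4$ and $g=L$ from $1/4$ on. In the first period,
$$g(y)\le2q-1\le-\tfrac58\ \text{ for }y<\tfrac12,\qquad g(y)=qL-\tfrac14=\sigma e\ \text{ for }\tfrac12\le y<\tfrac12+w,$$
and $g(y)\ge1$ for larger $y$. The claim about Assumption 3.2 follows.

### C.2 Proof of Theorem 7.1

Every policy starts each block with no stock. Fix a block and the signs of all other blocks. For a given output policy, the law of the stock chosen at the start of this block does not depend on the block's sign.

Let $\Delta_\sigma$ be the corresponding term of (2). The formula for $g$ shows that $\Delta_++\Delta_-\ge ew$. So every policy has $\Delta_\sigma\ge ew/2$ for at least one sign.

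Episodes with stock $0$ carry no information. Bounding KL divergence by $\chi^2$ divergence, the two laws of the dataset satisfy
$$\mathrm{KL}\le\frac N{C^*}\Big(\frac{2e}L\Big)^2\Big(8L+\frac{16}3\Big)\le\frac{44Ne^2}{C^*L}\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

Draw the signs uniformly. Each block then contributes at least $ew/2$ with probability at least $1/4$. The number $Z\le k$ of such blocks has mean at least $k/4$, so $\mathbb P(Z\ge k/8)\ge1/8$. Some fixed choice of signs satisfies this bound as well. All terms of (2) are nonnegative, and the theorem follows. ∎

### C.3 Proof of Corollary 7.2

Take $k=\lfloor T/4\rfloor$ if $\beta\ge1$, and $k=\lceil128\epsilon/\gamma\rceil$ otherwise. In both cases $128\epsilon/\gamma\le k\le T/4$, and $k$ is within an absolute factor of $k_*$. Set
$$v=\Big(\frac{128\epsilon}{k\gamma}\Big)^{1/(\beta+1)}\le1,\qquad w=v/4,\qquad e=\gamma v^\beta.$$
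Then $\gamma w^\beta\le e\le1/8$, $kew/16=2\epsilon$, and $C^*T/(ke^2)\gtrsim N_*$. This proves the first claim.

For the second claim take $k=\lfloor T/4\rfloor$, $w=1/4$ and $e=128\epsilon/k$. For the third take $k=1$, $w=1/4$ and $e=\gamma$. ∎

## Appendix D. Period-wise Pessimism Is Suboptimal

Let $F_t$ be the distribution function of $D_t$. Call a learner *period-wise pessimistic* if it has the following three properties.

- It computes a distribution function $\overline F_t$ on $[0,1]$ from the period-$t$ records alone.
- For all demand distributions and logging policies, $\mathbb P(\overline F_t\ge F_t\text{ for all }t)\ge0.99$.
- It outputs an optimal policy for $(\overline F_t)_{t\le T}$.

**Proposition D.1.** For $T\ge17$ there is a $4$-discrete instance with $h_t=b_t=1$, $C^*=1$ and gap $3/32$ with the following property. If $N\le(T-1)^2/250$, every period-wise pessimistic learner has $\mathrm{Sub}\ge3/128$ with probability at least $3/4$.

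By Theorem 4.1, Algorithm 2 solves this instance exactly from $\widetilde O(T)$ episodes.

*Proof.* Let $L=T-1$, $q=5/(8L)$ and $p=4/L$. Let $D_1$ be $1/4$, $1/2$ or $3/4$ with probabilities $q$, $3/8-q$ and $5/8$. Let $D_2=1/4$, and let $D_t$ be Bernoulli with mean $p$ for $t\ge3$. The logging policy is the optimal one.

By (1), $0<g_t\le1/p-2$ for $t\ge3$, and so $g_2\le L/4$. Hence $g_1\le-1/4+qL/4=-3/32$ below $3/4$. The optimal levels are $3/4,\,1/4,\,0,\dots,0$, and the gap is as stated.

For $t\ge3$, the logged stock is positive only if $D_1=1/4$. Some period-$t$ record therefore shows a sale with probability at most $Nqp\le0.01$. If none does, the period-$t$ records coincide with those of the instance in which $D_t$ is replaced by $0$. On that instance, $\overline F_t$ must be the point mass at zero with probability at least $0.99$. So on our instance it differs from this point mass with probability at most $0.02$.

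By Markov's inequality and a union bound, with probability at least $0.79$ it differs in at most $L/10$ of the periods $t\ge3$, and $\overline F_t\ge F_t$ holds in every period. Work on this event.

By (1), stochastically smaller demands give larger marginal costs. The learner's marginal costs are thus at least those of the model that keeps the true law in periods $1$ and $2$ and in the differing periods, and has zero demand elsewhere. In that model, a sale after period $2$ has probability at most $0.4$. Dropping the positive parts in (1) gives $g_2(1/4)\ge0.6L-0.4$, and so
$$g_1(1/2)\ge-\tfrac14+q(0.6L-0.4)>0.$$
The learner therefore stocks at most $1/2$ in the first period. By (2), its excess cost is at least $\frac14\cdot\frac3{32}=\frac3{128}$. ∎
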